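\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator\Fix{Fix}
\def\R{\mathbb{R}}
\def\cU{\mathcal{U}}
\def\one{\mathbf{1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rk}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{eg}[thm]{Example}

\providecommand{\keywords}[1]{{\small\textbf{\textit{Keywords---}} #1}}

\title{Nash equilibria of games with graph-ascending best responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a game whose strategy sets are complete lattices. Suppose that every set of best responses is a nonempty complete lattice, and that the graph of each player's best response correspondence is a lattice over every chain of at most three profiles of the opponents. We prove that the set of Nash equilibria is a nonempty complete lattice. Conversely, if one player violates the condition, then the conclusion fails for some supermodular payoffs of the others. Thus, among the generalizations of Zhou's theorem whose hypotheses bear on each player separately, this one is the widest possible. We deduce sufficient conditions on the payoffs that are strictly weaker than those of Yu.
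\end{abstract}
\keywords{Complementarities, Best response, Nash equilibrium, Complete lattice}

\section{Introduction}

In a game with strategic complementarities, a player wishes to do more when the others do more. If best responses are unique, this means that they are increasing maps, and Tarski's theorem \cite{Tar55} describes the equilibria. With ties, the right meaning is less clear. Take two firms that choose investments $s_1,s_2\in[0,3]$, where the payoff of firm $i$ against firm $j$ is
\begin{equation}\label{eq:wells}
u_i(s)=-(s_i-s_j/3)^2(s_i-s_j/3-2)^2 .
\end{equation}
Firm $i$ has a small optimal plan $s_j/3$ and a large one $s_j/3+2$. Both grow with $s_j$, and the four equilibria form a lattice. Yet the game is not supermodular, and it even violates the single crossing property.

Zhou \cite[Thm.~2]{Zho94} and Veinott \cite{Vei92} show that, under compactness and semicontinuity assumptions, the equilibria of a supermodular game form a nonempty complete lattice. Calciano \cite{Cal07} and Yu \cite{Yu24b} carry this over to the quasisupermodular games of Milgrom and Shannon \cite{MS94}. Yu \cite[Thm.~4.11]{Yu24a} (recalled as Corollary \ref{cor:Yu}) needs only weak quasisupermodularity, single crossing and an order condition on the upper level sets of the payoffs. In all these results, the best responses are ascending in Veinott's sense. The later fixed point theorems \cite[Thms.~1.2, 1.3]{Yu24c} and \cite[Thms.~1.8, 2.7]{Yu24d} keep at least one half of that property, for distinct comparable arguments. Criteria of Calciano \cite{Cal10} and of Sabarwal, recorded in \cite[Thms.~1.5, 1.6]{Yu24d}, work with truncations of the joint best response. None of these theorems applies to \eqref{eq:wells}, as Example \ref{eg:wells} shows. In another direction, Che, Kim and Kojima \cite{CKK26} allow strategy sets that are not lattices, and obtain a weaker structure on the equilibria.

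We determine how far the hypotheses on individual players can be weakened when the strategy sets are complete lattices. Call a correspondence \emph{graph-ascending} if its values are nonempty complete lattices and its graph over every chain of at most three parameters is a lattice. If all best responses are graph-ascending, then the equilibria form a nonempty complete lattice (Theorem \ref{thm:structure}). If the best response of one player is not graph-ascending, then this conclusion fails against some opponents who satisfy Zhou's hypotheses (Theorem \ref{thm:necessity}). Hence every extension of Zhou's theorem that keeps its conclusion, and restricts the players one at a time, is a special case of Theorem \ref{thm:structure} (Corollary \ref{cor:optimal}). This optimality does not concern hypotheses that link several players, such as the truncation criteria above, or \cite[Thm.~5.1]{Yu24d}, which refers to the fixed points themselves.

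Section \ref{sec:asc} shows that the graph-ascending correspondences into a complete lattice are exactly the fixed point correspondences of parametrized increasing maps. Section \ref{sec:max} proves an existence theorem for maxima that needs no suprema or infima in the level sets. Section \ref{sec:Nash} contains the two theorems above, and conditions on payoffs strictly weaker than Yu's (Theorem \ref{thm:payoff}). It ends by identifying, up to order embedding, the equilibrium correspondences of parametrized supermodular games (Theorem \ref{thm:statics}).

\subsection*{Notation and conventions}

Products of posets carry the product order, and subsets carry the induced order. A subset that is a (complete) lattice need not be a sublattice. In a nonempty complete lattice, $\sup\emptyset$ is the least element and $\inf\emptyset$ is the largest. Chains may be empty. We write $A\le B$ if $a\le b$ for all $a\in A$ and $b\in B$, and similarly $A\le z$. For a map $f$ into a chain, put $[f\ge c]:=\{x\mid f(x)\ge c\}$. The graph of a correspondence $F:T\to2^X$ over a subset $U\subset T$ is
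\[
G_F(U):=\{(x,t)\in X\times U\mid x\in F(t)\},
\]
and $G_F:=G_F(T)$. \emph{Tarski's theorem} \cite[Thm.~1]{Tar55} states that the set $\Fix(g)$ of fixed points of an increasing self-map $g$ of a nonempty complete lattice is a nonempty complete lattice.

\section{Variants of ascendingness}\label{sec:asc}

We recall two classical notions of monotonicity for correspondences and introduce a third. Let $X,T$ be posets, and let $F:T\to2^X$ be a correspondence.

\begin{df}\label{df:asc}
\begin{enumerate}
\item (\cite{Vei92,Zho94}) Suppose that $X$ is a lattice. Then $F$ is \emph{ascending} if $x\wedge y\in F(t)$ and $x\vee y\in F(t')$ whenever $t\le t'$, $x\in F(t)$ and $y\in F(t')$. It is \emph{weakly ascending} if at least one of the two memberships holds whenever $t<t'$, $x\in F(t)$ and $y\in F(t')$.
\item $F$ is \emph{graph-ascending} if every value $F(t)$ is a nonempty complete lattice, and $G_F(U)$ is a lattice for every nonempty chain $U\subset T$ with at most three elements.
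\end{enumerate}
\end{df}

Being graph-ascending does not involve the lattice operations of $X$. The property is preserved when the orders of $X$ and $T$ are both reversed.

\begin{lm}\label{lm:asc}
An ascending correspondence whose values are nonempty complete lattices is graph-ascending.
\end{lm}
\begin{proof}
For every nonempty chain $U\subset T$, the set $G_F(U)$ is a sublattice of $X\times U$.
\end{proof}

The next lemma is where chains of three elements are used.

\begin{lm}\label{lm:push}
Let $F$ be graph-ascending, and let $t\in T$.
\begin{enumerate}
\item\label{it:up} If $(a,p)\in G_F$ and $p\le t$, then $\{x\in F(t)\mid x\ge a\}$ has a least element $a^t$.
\item\label{it:down} If $(b,q)\in G_F$ and $t\le q$, then $\{x\in F(t)\mid x\le b\}$ has a largest element $b_t$.
\item\label{it:between} If $(a,p),(b,q)\in G_F$ satisfy $p\le t\le q$ and $a\le b$, then $a^t\le b_t$.
\end{enumerate}
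\end{lm}
\begin{proof}
Write $m(v):=\min F(v)$ for $v\in T$. In $G_F(\{p,t\})$, the common upper bounds of $(a,p)$ and $(m(t),t)$ are the points $(x,t)$ with $x\in F(t)$ and $x\ge a$. There is a least one, which proves \ref{it:up}. Part \ref{it:down} is dual.

We prove \ref{it:between}. The meet of $(m(t),t)$ and $(m(q),q)$ in $G_F(\{t,q\})$ has second coordinate $t$, so it equals $(m(t),t)$. Thus $m(t)\le m(q)\le b$. Let $(w,v)$ be the join of $(a,p)$ and $(m(t),t)$ in $G_F(\{p,t,q\})$. Both $(a^t,t)$ and $(b,q)$ are upper bounds on these two points. The first gives $v=t$, and the second gives $w\le b$. Hence $w\in F(t)$ and $a\le w\le b$, so $a^t\le w\le b_t$.
\end{proof}

\begin{thm}\label{thm:retract}
Suppose that $X$ is a nonempty complete lattice. Then the following are equivalent:
\begin{enumerate}
\item\label{it:ga} $F$ is graph-ascending;
\item\label{it:r} there is an increasing map $r:X\times T\to X$ such that $r(x,t)\in F(t)$ for all $(x,t)$, and $r(x,t)=x$ whenever $x\in F(t)$;
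\item\label{it:g} there is an increasing map $g:X\times T\to X$ such that $F(t)=\Fix(g(\cdot,t))$ for every $t\in T$.
\end{enumerate}
\end{thm}
\begin{proof}
Assume \ref{it:ga}. For $(x,t)\in X\times T$, set
\begin{gather*}
A(x,t):=\{a\in X\mid a\le x\text{ and }a\in F(p)\text{ for some }p\le t\},\\
r(x,t):=\sup\nolimits_{F(t)}\{a^t\mid a\in A(x,t)\}.
\end{gather*}
Then $r(x,t)\in F(t)$ and $A(x,t)\le r(x,t)$. We claim that
\begin{equation}\label{eq:least}
(b,q)\in G_F,\quad t\le q,\quad A(x,t)\le b\quad\Longrightarrow\quad r(x,t)\le b .
\end{equation}
Indeed, by Lemma \ref{lm:push}, the element $b_t\in F(t)$ lies above $a^t$ for every $a\in A(x,t)$. So $r(x,t)\le b_t\le b$.

If $(x,t)\le(x',t')$, then $A(x,t)\subset A(x',t')\le r(x',t')$. Applying \eqref{eq:least} with $(b,q)=(r(x',t'),t')$ shows that $r$ is increasing. If $x\in F(t)$, then $x$ is the largest element of $A(x,t)$. So $x\le r(x,t)$, and \eqref{eq:least} with $(b,q)=(x,t)$ gives the reverse inequality. This proves \ref{it:r}.

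Condition \ref{it:r} implies \ref{it:g}, with $g=r$.

Assume \ref{it:g}. By Tarski's theorem, the values of $F$ are nonempty complete lattices. Let $U\subset T$ be a chain, and take $(a,p),(a',t)\in G_F(U)$ with $p\le t$. Let $B$ be the set of their common upper bounds in $G_F(U)$. Put $h:=a\vee a'$ and $k:=\inf_X\{b\mid (b,q)\in B\}$, so that $h\le k$. One has $g(h,t)\ge g(a,p)\vee g(a',t)=h$. For every $(b,q)\in B$, one has $g(k,t)\le g(b,q)=b$, whence $g(k,t)\le k$. Thus $g(\cdot,t)$ maps $[h,k]$ into itself, and has a fixed point $z$ there. The point $(z,t)$ is the least element of $B$. Meets are obtained dually, so $G_F(U)$ is a lattice.
\end{proof}

\begin{cor}\label{cor:extend}
Let $X$ be a nonempty complete lattice, and let $F$ be graph-ascending. Then every increasing selection $\sigma$ of $F$ defined on a subset $U\subset T$ extends to an increasing selection on $T$.
\end{cor}
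\begin{proof}
Take $t\mapsto r(\sup_X\{\sigma(p)\mid p\in U,\ p\le t\},t)$, with $r$ as in Theorem \ref{thm:retract}.
\end{proof}

\begin{rk}
When $T$ is a point, Theorem \ref{thm:retract} combines Tarski's theorem with the classical fact that a complete lattice is a retract of every poset containing it \cite{BB67}. In general, Condition \ref{it:r} makes $G_F$ an injective object among the posets over $T$. Such objects are known in category theory as topological functors \cite{AHRT02}. What matters for games is that chains of three parameters suffice to detect them. The elements $a^t$ and $b_t$ are the ``order nearest'' elements that Sabarwal \cite{Sab25} uses to compare two equilibrium sets.
\end{rk}

In Definition \ref{df:asc}, three cannot be replaced by two.

\begin{eg}\label{eg:hole}
Let $X=T=\{0,1,2\}$, $F(0)=F(2)=X$ and $F(1)=\{0,2\}$. The restriction of $F$ to any two parameters is graph-ascending. To see this, apply Theorem \ref{thm:retract} with $g(x,t)=x$ for $(x,t)\ne(1,1)$, taking $g(1,1)=2$ over $\{0,1\}$ and $g(1,1)=0$ over $\{1,2\}$. However, the points $(1,0)$ and $(0,1)$ have two minimal upper bounds in $G_F$, namely $(2,1)$ and $(1,2)$. So $F$ is not graph-ascending.
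\end{eg}

\section{Existence of maximum}\label{sec:max}

To pass from payoffs to best responses, we need maximizers. Yu \cite[Cor.~3.4]{Yu24a}, extending a theorem of Veinott, obtains them when the upper level sets are chain-complete in one direction and have extremal elements in the other; see also \cite{Kuk12}. We use a self-dual condition on the level sets instead.

\begin{df}
Let $P$ be a poset.
\begin{enumerate}
\item (\cite{Kuk13}) $P$ is \emph{chain-complete downwards} (resp.\ \emph{upwards}) if every nonempty chain has an infimum (resp.\ a supremum) in $P$. It is \emph{chain-bounded above} (resp.\ \emph{below}) if every nonempty chain has an upper (resp.\ a lower) bound in $P$.
\item $P$ is \emph{gapless} if for any chains $A\le B$ in $P$, not both empty, there is $z\in P$ with $A\le z\le B$.
\end{enumerate}
\end{df}

If $P$ is chain-complete downwards and chain-bounded above, then it is gapless: take $z=\inf_PB$ when $B\ne\emptyset$, and an upper bound on $A$ otherwise. The same holds for the dual pair of conditions.

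\begin{df}[{\cite[Def.~2.1]{Yu24a}, after \cite{LV92}}]
A map $f:X\to C$ from a lattice to a chain is
\begin{enumerate}
\item \emph{meet-superextremal} if for all $x,y$, one has $f(x\wedge y)\ge f(x)$ or $f(x\vee y)\ge f(x)\wedge f(y)$;
\item \emph{join-superextremal} if it is meet-superextremal for the reversed order on $X$;
\item \emph{weakly quasisupermodular} if for all $x,y$,
\begin{align*}
f(x\wedge y)<f(x)&\implies f(x\vee y)>f(x)\wedge f(y),\\
f(x\vee y)<f(x)&\implies f(x\wedge y)>f(x)\wedge f(y).
\end{align*}
\end{enumerate}
\end{df}

The third property implies the first two. It holds when $C=\R$ and $f$ is \emph{supermodular}, that is, $f(x)+f(y)\le f(x\wedge y)+f(x\vee y)$ for all $x,y$.

\begin{thm}\label{thm:max}
Let $X$ be a nonempty lattice and $C$ a chain. Let $f:X\to C$ be meet-superextremal or join-superextremal. If $[f\ge c]$ is gapless for every $c\in C$, then $f$ attains its maximum.
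\end{thm}

As in \cite[Thm.~3.2]{Yu24a}, the plan is to find a monotone selection from the level sets and force it to be constant. There the selection comes from a theorem of Kukushkin \cite{Kuk13}, which needs chain-completeness. Here we construct it directly.

\begin{proof}
After reversing the order of $X$ if necessary, we may assume that $f$ is meet-superextremal. Choose a strictly increasing cofinal family $(c_\alpha)_{\alpha<\kappa}$ in the chain $f(X)$, indexed by an ordinal $\kappa\ge1$. The sets $L_\alpha:=[f\ge c_\alpha]$ are nonempty and decrease with $\alpha$. It suffices to find a point in all of them.

Call a chain $K\subset X$ \emph{good} if for every $k\in K$ and every $\alpha$, there is $k'\in K\cap L_\alpha$ with $k'\le k$. The empty chain is good, and so is the union of a nested family of good chains. By Zorn's lemma, there is a good chain $K$ that is maximal for inclusion. Put $D:=\{x\in X\mid x\le K\}$ and $M_\alpha:=D\cap L_\alpha$.

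Every $M_\alpha$ is nonempty and gapless. This is clear if $K=\emptyset$. Otherwise, let $A\le B$ be chains in $M_\alpha$, possibly both empty. Then $B':=B\cup(K\cap L_\alpha)$ is a nonempty chain in $L_\alpha$ with $A\le B'$. So there is $z\in L_\alpha$ with $A\le z\le B'$. As $K$ is good, $z\le K$, and therefore $z\in M_\alpha$.

By transfinite recursion, we choose for every $\alpha<\kappa$ a maximal element $y_\alpha$ of
\[
P_\alpha:=\{x\in M_\alpha\mid x\le y_\beta\text{ for all }\beta<\alpha\}.
\]
Suppose that the $y_\beta$ with $\beta<\alpha$ are chosen. By Zorn's lemma, it is enough to show that every chain $A\subset P_\alpha$, including the empty one, has an upper bound in $P_\alpha$. By Lemma \ref{lm:gapless} below, the set of upper bounds on $A$ in $M_\alpha$ has a minimal element $z$. Assume that $z\notin P_\alpha$, and let $\beta<\alpha$ be the least index with $z\not\le y_\beta$. The element $z\vee y_\beta$ belongs to $D$, lies below $y_\gamma$ for all $\gamma<\beta$, and is strictly above $y_\beta$. As $y_\beta$ is maximal in $P_\beta$, we get
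\[
f(z\vee y_\beta)<c_\beta\le f(z)\wedge f(y_\beta).
\]
Meet-superextremality gives $f(z\wedge y_\beta)\ge f(z)\ge c_\alpha$. Since $A\le y_\beta$, the element $z\wedge y_\beta$ is an upper bound on $A$ in $M_\alpha$. It is strictly below $z$, a contradiction. So $z\in P_\alpha$, and the recursion goes through.

The $y_\alpha$ decrease with $\alpha$, lie below $K$ and satisfy $y_\alpha\in L_\alpha$. Hence $K\cup\{y_\alpha\mid\alpha<\kappa\}$ is a good chain. By maximality of $K$, every $y_\alpha$ is in $K$, so it is the least element of $K$. This element belongs to every $L_\alpha$.
\end{proof}

The second part of the next lemma is essentially due to Davis \cite{Dav55}.

\begin{lm}\label{lm:gapless}
Let $P$ be a nonempty gapless poset. For every chain $A\subset P$, the set of upper bounds on $A$ has a minimal element. If $P$ is a lattice, then it is complete.
\end{lm}
\begin{proof}
The set $V$ of upper bounds on $A$ is nonempty, and every nonempty chain in $V$ has a lower bound in $V$. Zorn's lemma gives a minimal element.

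If $P$ is a lattice, then $V$ is closed under meets, so this element is $\sup_PA$. Thus every chain, including the empty one, has a supremum. For any $Y\subset P$, the set of lower bounds on $Y$ is closed under joins and under suprema of chains. By Zorn's lemma it has a maximal element, which is $\inf_PY$. So $P$ is complete.
\end{proof}

Even for a supermodular function, gapless level sets need not be chain-complete in either direction.

\begin{eg}\label{eg:gapless}
Consider the complete lattice
\[
X=\{(x,x)\mid x\in[0,1]\cup[3,4]\}\cup\{1,2\}^2\cup\{2,3\}^2\subset\R^2 .
\]
Let $f(1,1)=f(3,3)=0$, $f(2,2)=2$, and $f=1$ elsewhere. The only incomparable pairs are $\{(1,2),(2,1)\}$ and $\{(2,3),(3,2)\}$, and on both the supermodular inequality is an equality. The nonempty upper level sets are $X$, $\{(2,2)\}$ and $L=X\setminus\{(1,1),(3,3)\}$. Every maximal chain of $L$ is isomorphic to the complete chain $[0,1]\cup\{2\}\cup[3,4]$, so $L$ is gapless. In $L$, the chain $\{(x,x)\mid 0\le x<1\}$ has no supremum, and the chain $\{(x,x)\mid 3<x\le4\}$ has no infimum.
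\end{eg}

\section{Structure of Nash equilibria}\label{sec:Nash}

After fixing the model, we prove the sufficiency of our condition in Theorem \ref{thm:structure} and its necessity in Theorem \ref{thm:necessity}. Games with a parameter are treated in Theorem \ref{thm:statics}.

\subsection*{Model}

A \emph{game} consists of a nonempty, possibly infinite set $N$ of players and, for every $i\in N$, a strategy set $S_i$ and a payoff function $u_i:S\to C_i$. Here $S=\prod_{i}S_i$, and $C_i$ is a chain. Except in Remark \ref{rk:poset}, \emph{every $S_i$ is a nonempty complete lattice}. Put $S_{-i}=\prod_{j\ne i}S_j$. The best response of player $i$ is
\[
R_i:S_{-i}\to2^{S_i},\qquad R_i(t)=\argmax_{x\in S_i}u_i(x,t).
\]
A \emph{Nash equilibrium} is a profile $s\in S$ with $s_i\in R_i(s_{-i})$ for all $i$.

\begin{df}
Let $X$ be a lattice, $T$ a poset and $C$ a chain. A map $u:X\times T\to C$
\begin{enumerate}
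\item has \emph{increasing differences} if $C=\R$ and $u(x',t)-u(x,t)$ is increasing in $t$ whenever $x\le x'$;
\item (\cite{MS94}) has the \emph{single crossing property} if for $x\le x'$ and $t\le t'$, the inequality $u(x,t)\le u(x',t)$ implies $u(x,t')\le u(x',t')$, and $u(x,t)<u(x',t)$ implies $u(x,t')<u(x',t')$;
\item is \emph{interval-crossing} if the following holds for all $x,y\in X$ and $t\le t'$: when $x$ maximizes $u(\cdot,t)$ and $y$ maximizes $u(\cdot,t')$ on the interval $[x\wedge y,x\vee y]$, one has $u(x\wedge y,t)=u(x,t)$ and $u(x\vee y,t')=u(y,t')$.
\end{enumerate}
\end{df}

For a payoff function $u_i$, these notions refer to $X=S_i$ and $T=S_{-i}$. Increasing differences imply single crossing. The idea of comparing payoffs only through their behavior on intervals is due to Quah and Strulovici \cite{QS09}. The next lemma is an argument from the proof of \cite[Thm.~4.11]{Yu24a}, carried out on an interval.

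\begin{lm}\label{lm:crossing}
If $u$ has the single crossing property and every $u(\cdot,t)$ is weakly quasisupermodular, then $u$ is interval-crossing.
\end{lm}
\begin{proof}
Take $x,y,t,t'$ as in the definition. If $u(x\wedge y,t)<u(x,t)$, then $u(x\vee y,t)>u(x,t)\wedge u(y,t)=u(y,t)$. Single crossing gives $u(x\vee y,t')>u(y,t')$, contrary to the choice of $y$. If $u(x\vee y,t')<u(y,t')$, then $u(x\wedge y,t')>u(x,t')\wedge u(y,t')=u(x,t')$. Single crossing gives $u(x\wedge y,t)>u(x,t)$, contrary to the choice of $x$.
\end{proof}

\begin{lm}\label{lm:argmax}
Let $X$ be nonempty, and let $u$ be interval-crossing. Suppose that every $u(\cdot,t)$ is meet-superextremal or join-superextremal, and has gapless upper level sets. Then $F(t):=\argmax_Xu(\cdot,t)$ defines a graph-ascending correspondence.
\end{lm}
\begin{proof}
By Theorem \ref{thm:max}, $F(t)$ is nonempty. It is an upper level set, hence gapless. As $u$ is interval-crossing, $F$ is ascending. In particular, $F(t)$ is a sublattice of $X$, and by Lemma \ref{lm:gapless} it is a complete lattice. Now apply Lemma \ref{lm:asc}.
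\end{proof}

The \emph{interval topology} of a poset is the coarsest one in which all sets $\{x\mid x\ge c\}$ and $\{x\mid x\le c\}$ are closed. On a complete lattice it is compact \cite{Fri42}. So the following payoff functions meet the hypotheses of Zhou's theorem.

\begin{df}
A payoff function $u_i:S\to\R$ is \emph{standard} if it has increasing differences, and every $u_i(\cdot,s_{-i})$ is supermodular and upper semicontinuous in the interval topology.
\end{df}

\begin{rk}\label{rk:standard}
A closed subset $L$ of a complete lattice is gapless. Indeed, let $A\le B$ be chains in $L$, not both empty. The closed sets $\{x\in L\mid x\ge a\}$ and $\{x\in L\mid x\le b\}$, for $a\in A$ and $b\in B$, have the finite intersection property, hence a common point. By Lemmas \ref{lm:crossing} and \ref{lm:argmax}, a standard payoff function therefore has a graph-ascending best response.
\end{rk}

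\subsection*{Completeness}

\begin{thm}\label{thm:structure}
If $R_i$ is graph-ascending for every $i\in N$, then the Nash equilibria form a nonempty complete lattice.
\end{thm}
\begin{proof}
For every $i$, let $r_i:S_i\times S_{-i}\to S_i$ be the map attached to $R_i$ by Theorem \ref{thm:retract} \ref{it:r}. Then $r_i(s)=s_i$ if and only if $s_i\in R_i(s_{-i})$. So the Nash equilibria are exactly the fixed points of the increasing map $S\to S$, $s\mapsto(r_i(s))_{i\in N}$. Tarski's theorem completes the proof.
\end{proof}

\begin{rk}\label{rk:poset}
In Theorem \ref{thm:structure}, one strategy set $S_k$ may be an arbitrary nonempty poset. Embed it in a complete lattice $\hat S_k$, and put $\hat S=\hat S_k\times S_{-k}$. Viewing $R_k$ as a correspondence into $\hat S_k$ yields $r_k:\hat S\to S_k$. For $i\ne k$, extend $r_i$ to $\hat S$ by $s\mapsto\sup\{r_i(s')\mid s'\in S,\ s'\le s\}$. Every fixed point of the resulting increasing self-map of $\hat S$ lies in $S$, so the proof applies. Two exceptions cannot be allowed: take $S_1=S_2=\mathbb N$ and $R_i(t)=\{t+1\}$.
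\end{rk}

\begin{eg}\label{eg:wells}
In the game \eqref{eq:wells}, one has $R_i(t)=\{t/3,\,t/3+2\}$. Let $g(x,t)=t/3$ for $x<2$, and $g(x,t)=t/3+2$ for $x\ge2$. Then $g$ is increasing and $R_i(t)=\Fix(g(\cdot,t))$, so Theorem \ref{thm:structure} applies. The equilibria are $(0,0)$, $(9/4,3/4)$, $(3/4,9/4)$ and $(3,3)$.

Single crossing fails, since $u_1(1,0)<u_1(2,0)$ and $u_1(1,3)>u_1(2,3)$. The joint best response $R(s)=R_1(s_2)\times R_2(s_1)$ satisfies
\[
(2,2)\in R(0,0)\setminus R(3,3),\qquad (1,1)\in R(3,3)\setminus R(0,0).
\]
So $R$ is not even weakly ascending, which rules out \cite[Thms.~1.2, 1.3]{Yu24c} and \cite[Thms.~1.8, 2.7]{Yu24d}. The same two points show that $R$ is not strongly lower increasing, as Calciano's criterion \cite[Thm.~1.5]{Yu24d} requires. The least element of $R(s)$ above $(1,1)$ is $(7/3,7/3)$ for $s=(1,1)$, and $(1,1)$ for $s=(3,3)$. It is not increasing in $s$, so Sabarwal's criterion \cite[Thm.~1.6]{Yu24d} fails as well. The duals of these criteria fail too, because the game is invariant under $s\mapsto(3,3)-s$.
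\end{eg}

We turn to conditions on the payoffs.

\begin{thm}\label{thm:payoff}
Suppose that for every $i\in N$,
\begin{enumerate}
\item each $u_i(\cdot,s_{-i})$ is meet-superextremal or join-superextremal;
\item $u_i$ is interval-crossing;
\item each $u_i(\cdot,s_{-i})$ has gapless upper level sets.
\end{enumerate}
Then the Nash equilibria form a nonempty complete lattice.
\end{thm}
\begin{proof}
Combine Lemma \ref{lm:argmax} with Theorem \ref{thm:structure}.
\end{proof}

\begin{cor}[{Yu, \cite[Thm.~4.11]{Yu24a}}]\label{cor:Yu}
Suppose that for every $i\in N$,
\begin{enumerate}
\item each $u_i(\cdot,s_{-i})$ is weakly quasisupermodular;
\item $u_i$ has the single crossing property;
\item the upper level sets of each $u_i(\cdot,s_{-i})$ are chain-complete downwards and chain-bounded above (or they all have the two dual properties).
\end{enumerate}
Then the Nash equilibria form a nonempty complete lattice.
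\end{cor}
\begin{proof}
The hypotheses of Theorem \ref{thm:payoff} follow from Lemma \ref{lm:crossing} and the observations after the two definitions of Section \ref{sec:max}.
\end{proof}

A game covered by Theorem \ref{thm:payoff} can violate all three hypotheses of Corollary \ref{cor:Yu}.

\begin{eg}
Let $S_1=\{0,1,2\}$, $S_2=\{0,1\}^2$ and $S_3=X$, with $X$ and $f$ as in Example \ref{eg:gapless}. At $s_1=0,1,2$, let $u_1$ take the values $0,2,1$ if $s_2=(0,0)$, and the values $1,2,0$ otherwise. At $s_2=(0,0),(0,1),(1,1),(1,0)$, let $u_2$ take the values $0,1,2,3$; this function appears in \cite[Example~2.10]{Yu24a}. Let $u_3(s)=f(s_3)$.

All three payoffs are meet-superextremal in the player's own strategy and have gapless upper level sets. For $i=1,2$, the maximizer of $u_i$ on any interval of $S_i$ is unique and independent of $s_{-i}$, so $u_i$ is interval-crossing. By Lemma \ref{lm:crossing}, so is $u_3$. However, $u_1$ violates single crossing at the strategies $0<2$, the payoff $u_2$ violates weak quasisupermodularity at $x=(1,0)$, $y=(0,1)$, and $u_3$ has a level set that is chain-complete in neither direction.
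\end{eg}

\subsection*{Necessity}

Milgrom and Shannon \cite{MS94} justify their conditions by testing one decision maker against all constraint sets. In the same spirit, we test one player against all standard opponents. The set $N$ and the lattices $S_i$ stay fixed.

\begin{thm}\label{thm:necessity}
Let $i\in N$, and let $u_i:S\to C_i$ be a payoff function. Then $R_i$ is graph-ascending if and only if, for every choice of standard payoff functions of the other players, the Nash equilibria form a nonempty complete lattice.
\end{thm}
\begin{proof}
The ``only if'' part follows from Remark \ref{rk:standard} and Theorem \ref{thm:structure}. The converse is immediate when $N=\{i\}$. Otherwise, let $U\subset S_{-i}$ be a nonempty chain with at most three elements. By Lemma \ref{lm:test} below, $U$ is the set of equilibria of a game among the players $j\ne i$ with standard payoffs. Regard these payoffs as functions on $S$ that do not depend on $s_i$. They remain standard. Together with $u_i$, they define a game whose set of equilibria is $G_{R_i}(U)$. Hence $G_{R_i}(U)$ is a nonempty complete lattice for every such $U$. Singletons $U$ give the condition on the values of $R_i$, so $R_i$ is graph-ascending.
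\end{proof}

\begin{lm}\label{lm:test}
Let $(S_j)_{j\in J}$ be a nonempty family of nonempty complete lattices. Let $t^0<\dots<t^m$ be elements of $\prod_{j\in J}S_j$, with $0\le m\le2$. Then there is a game on $(S_j)_{j\in J}$ with standard payoffs whose equilibria are exactly $t^0,\dots,t^m$.
\end{lm}
\begin{proof}
Write $\one(\cdot)$ for the indicator of a statement. For $j\in J$, let $K_j$ be the chain $\{t^0_j,\dots,t^m_j\}$, and put
\[
\varphi_j(x):=\sum_{c\in K_j}\bigl(\one(x\ge c)+\one(x\le c)\bigr),\qquad x\in S_j .
\]
Then $\varphi_j=|K_j|+1$ on $K_j$, and $\varphi_j\le|K_j|$ elsewhere.

For $1\le k\le m$, choose a player $\ell(k)$ with $t^{k-1}_{\ell(k)}<t^k_{\ell(k)}$, and put $e_k(s):=\one(s_{\ell(k)}\ge t^k_{\ell(k)})$. Given a profile $s$, say that $x\in S_j$ \emph{meets request $k$} if either $e_k(s)=1$ and $x\ge t^k_j$, or $e_k(s)=0$ and $x\le t^{k-1}_j$. Player $j$ earns one unit for meeting each request $k$ with $\ell(k)\ne j$:
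\[
v_j(s):=3\varphi_j(s_j)+\sum_{k:\ \ell(k)\ne j}\Bigl(e_k(s)\one(s_j\ge t^k_j)+(1-e_k(s))\one(s_j\le t^{k-1}_j)\Bigr).
\]
The functions $\one(x\ge c)$ and $\one(x\le c)$ are supermodular and upper semicontinuous in $x$, and $v_j(\cdot,s_{-j})$ is a nonnegative combination of them. Each product in the sum multiplies a function of $s_{-j}$ by a function of $s_j$, both increasing or both decreasing, so it has increasing differences. Therefore $v_j$ is standard. Since the sum lies between $0$ and $2$, all best responses of player $j$ lie in $K_j$.

For $0\le p\le m$, one has $e_k(t^p)=1$ if and only if $k\le p$. So at $t^p$, every player $j$ plays in $K_j$ and meets all requests. Hence $t^p$ is an equilibrium.

Conversely, let $s$ be an equilibrium, so that $s_j\in K_j$ for all $j$. We claim that there is $p\in\{0,\dots,m\}$ such that $e_k(s)=1$ if and only if $k\le p$. The only thing to check is that, for $m=2$, the equality $e_2(s)=1$ implies $e_1(s)=1$. Let $j=\ell(1)$. If $j=\ell(2)$, then $s_j\ge t^2_j$ by the definition of $e_2$. If $j\ne\ell(2)$, then request $2$ is the only one in $v_j$, and $t^2_j$ meets it. Optimality again gives $s_j\ge t^2_j$. In both cases $s_j\ge t^1_j$, which proves the claim.

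Now fix any $j\in J$. At $s$, the strategy $t^p_j\in K_j$ meets all requests. By optimality, $s_j$ meets every request $k$ with $\ell(k)\ne j$. It also meets those with $\ell(k)=j$. This is clear if $e_k(s)=1$. If $e_k(s)=0$, then $s_j=t^q_j$ for some $q<k$, so $s_j\le t^{k-1}_j$. Thus $s_j\ge t^k_j$ for $1\le k\le p$, and $s_j\le t^{k-1}_j$ for $p<k\le m$. Together with $t^0_j\le s_j\le t^m_j$, this gives $s_j=t^p_j$. So $s=t^p$.
\end{proof}

\begin{cor}\label{cor:optimal}
For every $i\in N$, let $\cU_i$ be a class of payoff functions of player $i$ that contains the standard ones. Then the following are equivalent:
\begin{enumerate}
\item whenever $u_i\in\cU_i$ for all $i$, the Nash equilibria form a nonempty complete lattice;
\item for every $i$, every member of $\cU_i$ has a graph-ascending best response.
\end{enumerate}
\end{cor}
\begin{proof}
The first condition implies the second by Theorem \ref{thm:necessity}. The converse is Theorem \ref{thm:structure}.
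\end{proof}

So players who pass the test against standard opponents also pass it against one another. This is not a formality: it fails if one asks only for the existence of an equilibrium.

\begin{eg}
Let $S_1=S_2=\{0,a,b,1\}$ be the lattice with $0<a,b<1$ and $a,b$ incomparable. Put $R_1(1)=\{a,b\}$, and $R_1(t)=\{t\}$ for $t\ne1$. Put $R_2(0)=\{a,b\}$, $R_2(a)=\{b\}$, $R_2(b)=\{a\}$ and $R_2(1)=\{1\}$. These are the best responses for $u_i(s)=\one(s_i\in R_i(s_{-i}))$.

A standard opponent of player $1$ has an increasing selection $\sigma$ of best responses, by Corollary \ref{cor:extend}. For $t\le t'$, every element of $R_1(t)$ lies below an element of $R_1(t')$. So there is an increasing sequence with $x_0=0$ and $x_{n+1}\in R_1(\sigma(x_n))$. It becomes constant and yields an equilibrium. The dual argument applies to player $2$. Yet the game $(u_1,u_2)$ has no equilibrium. Indeed, an equilibrium would have $s_1\ne1$, hence $s_2\in\{a,b\}$, hence $s_1=s_2$, which $R_2$ excludes.
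\end{eg}

\subsection*{Comparative statics}

Let the payoffs depend on a parameter $\theta$ in a poset $\Theta$. The best responses become correspondences $R_i:S_{-i}\times\Theta\to2^{S_i}$. Write $E(\theta)$ for the set of equilibria at $\theta$. Call the family \emph{supermodular} if the payoffs are standard for each $\theta$, and every $u_i$ has increasing differences with $T=S_{-i}\times\Theta$. The argument of Remark \ref{rk:standard} shows that every $R_i$ is then graph-ascending.

\begin{thm}\label{thm:statics}
\begin{enumerate}
\item If every $R_i:S_{-i}\times\Theta\to2^{S_i}$ is graph-ascending, then so is $E:\Theta\to2^S$. In particular, every increasing selection of equilibria on a subset of $\Theta$ extends to one on $\Theta$.
\item Conversely, let $X$ be a nonempty complete lattice, and let $F:\Theta\to2^X$ be graph-ascending. Then there are a supermodular family, with player set $X\times\{0,1\}$ and strategy sets $\{0,1\}$, and an order embedding $\iota:X\to S$, such that $E(\theta)=\iota(F(\theta))$ for all $\theta$.
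\end{enumerate}
\end{thm}
\begin{proof}
For the first part, Theorem \ref{thm:retract} gives increasing maps $r_i:S\times\Theta\to S_i$ such that $E(\theta)$ is the set of fixed points of $s\mapsto(r_i(s,\theta))_{i\in N}$. By the same theorem, $E$ is graph-ascending. The statement on selections is Corollary \ref{cor:extend}.

For the second part, let $g:X\times\Theta\to X$ be increasing with $F(\theta)=\Fix(g(\cdot,\theta))$. Define increasing maps $\eta:X\to\{0,1\}^X$ and $\pi:\{0,1\}^X\to X$ by $\eta(x)_a=\one(a\le x)$ and $\pi(z)=\sup\{a\mid z_a=1\}$. Then $\pi\circ\eta$ is the identity, so $\iota(x):=(\eta(x),\eta(x))$ is an order embedding. Write a profile as $s=(s^0,s^1)$, where $s^k_a$ is the strategy of player $(a,k)$. Put
\[
\gamma^0_a:=\eta(g(\pi(s^1),\theta))_a,\qquad \gamma^1_a:=s^0_a,
\]
and give player $(a,k)$ the payoff $(2\gamma^k_a-1)s^k_a$. The number $\gamma^k_a\in\{0,1\}$ does not depend on $s^k_a$, and it is increasing in the other strategies and in $\theta$. So the family is supermodular, and $\gamma^k_a$ is the unique best response. The equilibrium conditions read
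\[
s^1=s^0=\eta(g(\pi(s^1),\theta)).
\]
They hold if and only if $s=\iota(x)$ for some $x\in X$ with $g(x,\theta)=x$.
\end{proof}

Sabarwal \cite{Sab25} compares the equilibrium sets at two values of the parameter. Theorem \ref{thm:statics} shows that, up to order embedding, a third value imposes further restrictions and a fourth imposes none. For instance, the correspondence of Example \ref{eg:hole} comes from a supermodular family over any two parameters, but not over all three.

\end{document}
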